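# Estimating the Covariance Terms of Instance-Dependent Label Noise without Learning the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-assisted learning (Zhu, Liu and Liu, 2021) handles instance-dependent label noise by subtracting covariances between the noise rates and the loss. These terms are defined through the Bayes optimal labels, and they are estimated by first guessing those labels. We ask whether the terms are as expensive as the labels. For Gaussian features in dimension $d$, a linear Bayes boundary and arbitrary flip probabilities at most $\eta<1/2$, they are not. No useful guess of the labels exists with $o(d)$ examples, yet $d^{1-\mathrm{poly}(\varepsilon)}$ examples are sufficient and necessary to estimate the covariance correction to within $\varepsilon$. The mean noise rates can be harder than this second-order quantity. They admit sublinear estimation exactly when the minority class is guaranteed mass at least $\Phi\big(-\sqrt{2\ln((1-\eta)/\eta)}\big)$. Below this threshold we find the exact error that remains in the class prior. Sublinear estimation extends to $K$ classes and unknown symmetric log-concave features when the boundaries pass through the origin.

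## 1. Introduction

Annotators err more often on some examples than on others. Such instance-dependent noise (IDN) changes the weight of each example in the risk, so noisy labels can rank two classifiers in the wrong order. Zhu, Liu and Liu [1] showed that, for peer loss [2], the distortion is a sum of covariance terms. Their Covariance-Assisted Learning (CAL) subtracts this sum.

Part of CAL's appeal is that it needs only an average, not a transition matrix for every instance. To compute the average, however, CAL builds a proxy $\hat D$ for all the Bayes optimal labels, and its guarantee depends on the accuracy of that proxy. This leaves a basic question:

> *Can the covariance terms be estimated from a dataset too small to learn the Bayes optimal labels?*

We answer it for linear Bayes boundaries, with no smoothness or parametric assumption on the noise. Our contributions are as follows.

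1. With Gaussian features, the covariance correction of any given classifier can be estimated from $O(d^{1-\varepsilon^{A}})$ examples, where $A$ depends only on $\eta$. This holds at every class balance (Theorem 3). At this sample size, no proxy improves on the noisy labels (Theorem 1).
2. At least $d^{1-A'\varepsilon^2}$ examples are needed, so the saving in the exponent is polynomial in $\varepsilon$ (Theorem 4).
3. The mean noise rates and the class prior have a sharp threshold in the class balance. On one side they have sublinear cost, and on the other they need more than $d/20$ examples (Theorem 2).
4. Sublinear estimation remains possible with $K$ classes and an unknown feature distribution (Theorem 5).

### 1.1 Related Works

**Proxies for Bayes optimal labels.** Sample sieves [3] and distillation [4] recover individual labels, and CAL relies on such a step. Minimax results for IDN [5] concern the risk of a learned classifier. We study sample sizes at which that classifier cannot be learned.

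**Halfspaces with bounded noise.** Our noise condition is Massart's [6]. Learners for noisy halfspaces [7, 8, 9] use at least order $d$ examples. The closest work is [8]. It shows that, for very unbalanced classes, the noise can hide low-degree moments. We borrow this idea, along with the ideas of localizing near the current boundary and reweighting by squared polynomials. We add the exact threshold for sublinear estimation, the exact error beyond it, and the fact that the covariance terms escape it.

**Estimation without learning.** Signal strength in regression can be estimated from $o(d)$ examples [10, 11], and halfspaces can be tested at sublinear cost [12, 13]. For noisy classification, the strongest earlier result we know is that of Kong and Valiant [11]. They estimate the Bayes error for Gaussian features with unknown covariance, assuming balanced classes and a specified link function such as the logistic. They name unbalanced classes as a setting their methods do not cover. Unknown links have been treated when the sample size is proportional to $d$ [14]. Here the noise may be an unknown function of all $d$ coordinates.

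Our statistics replace the paths of [11] by trees, as in expansions of message passing [15]. The main work is to determine when trees of bounded size identify the target under arbitrary IDN. Theorem 4 uses the moment-matching duality of [16].

## 2. Preliminaries

We observe $N$ independent copies of $(X,\widetilde Y)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Bayes optimal distribution.** Except in Section 4.4,
$$X\sim\mathcal N(0,I_d),\qquad Z=\langle w,X\rangle,\qquad Y^*=\operatorname{sign}(Z-t),$$
where the unit vector $w$ and the threshold $t$ are unknown. Let $p^*=\mathbb P(Y^*=+1)$. The minority mass is $\pi^*=\min(p^*,1-p^*)$.

**Noise.** As in [1], $T_{i,j}(X)=\mathbb P(\widetilde Y=j\mid Y^*=i,X)$. We assume only that $\mathbb P(\widetilde Y\ne Y^*\mid X)\le\eta$ for a known $\eta\in(0,1/2)$. With $\gamma=1-2\eta$ and $\theta(X)=\mathbb E[\widetilde Y\mid X]$, this says
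$$\gamma\le\theta(X)Y^*\le1 .$$
We call such a $\theta$ *admissible*. The mean noise rates are $e_\pm=\mathbb P(\widetilde Y\neq Y^*\mid Y^*=\pm1)$.

**Covariance terms.** Fix a classifier $f$, not necessarily linear and independent of the sample, and a loss $\ell$ with values in $[0,1]$. The correction in the CAL loss [1, Corollary 1] is
$$\mathsf C(f)=\sum_j\mathbb E\Big[\operatorname{Cov}\big(T_{Y^*,j}(X),\ \ell(f(X),j)\ \big|\ Y^*\big)\Big].$$
Put $g_f=\frac12\big(\ell(f(X),+1)-\ell(f(X),-1)\big)$. The noisy and clean peer risks equal $\operatorname{Cov}(\widetilde Y,g_f)$ and $\operatorname{Cov}(Y^*,g_f)$. By the law of total covariance,
$$\mathsf C(f)=\operatorname{Cov}(\widetilde Y,g_f)-\kappa\operatorname{Cov}(Y^*,g_f),\qquad \kappa=1-e_+-e_-=\frac{\operatorname{Cov}(\widetilde Y,Y^*)}{\operatorname{Var}Y^*}\in[\gamma,1].\tag{1}$$

**Goal.** To *estimate a quantity to within $\varepsilon$* means to do so with probability at least $2/3$, for every permitted distribution. We take $\varepsilon\le1/2$.

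**Other notations.** The model constants are $\eta$ and, where they appear, $\pi_0$, $K$ and $\nu$. The exponents $A,A'$ depend only on these and may change between statements. So do implied constants, except that $O(\cdot)$ in a sample size may also depend on the accuracy. *Bounded* means bounded in terms of the model constants and accuracy parameters. No constant depends on $d$, $f$ or the distribution.

## 3. Insufficiency of Proxies and Mean Noise Rates

There are two obvious routes to $\mathsf C(f)$. One builds a proxy, and the other estimates $e_\pm$ and substitutes them in (1). This section shows that both can fail when $N=o(d)$.

### 3.1 Proxies from Few Examples

We start from a version of the usual lower bound for learning halfspaces, proved in Appendix B.1.

**Theorem 1 (Performance of proxies).** *Let $t=0$, let $w$ be uniformly random, and flip every label with probability $\eta$. If $N=o(d)$, any rule finds the Bayes optimal label of a fresh point with probability at most $1/2+o(1)$. For a given training point, the probability is at most $1-\eta+o(1)$.*

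Thus the best proxy $\hat D$ is asymptotically no better than the noisy dataset itself.

### 3.2 Masking Effect of IDN

Uneven noise can also cancel the correlation between the label and the score $Z$. For $a\geq0$, define
$$\vartheta_a(u)=\begin{cases}-\gamma,&u<0,\\-1,&0\le u\le a,\\ \gamma,&u>a,\end{cases}$$
and for $a<0$ put $\vartheta_a(u)=-\vartheta_{-a}(-u)$. Let $\Gamma(a)=(1+\gamma)\varphi(a)-(1-\gamma)\varphi(0)$. The following lemma is proved in Appendix A.1.

**Lemma 1 (Smallest correlation).** *If $U\sim\mathcal N(0,1)$ and $\gamma\le\vartheta(u)\operatorname{sign}(u-a)\le1$ almost everywhere, then*
$$\mathbb E[\vartheta(U)U]=\Gamma(a)+\mathbb E\big[|\vartheta(U)-\vartheta_a(U)|\,|U|\big]\ \ge\ \Gamma(a)\ \ge\ \varphi(0)(2\gamma-a^2).$$

The function $\Gamma$ changes sign at $|a|=t_\eta$, which corresponds to minority mass $\pi_\eta$:
$$t_\eta=\sqrt{2\ln\frac{1-\eta}{\eta}},\qquad \pi_\eta=\Phi(-t_\eta).$$
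Although the noise can use all $d$ coordinates, this one-dimensional calculation gives the exact limit of sublinear estimation. See Appendix B.2 for the proof.

**Theorem 2 (Threshold for noise rates and prior).** *Fix $\pi_0\in(0,1/2]$ and consider the distributions with $\pi^*\ge\pi_0$.*

*(a) If $\pi_0\ge\pi_\eta$, then $e_+$, $e_-$ and $p^*$ can be estimated to within $\varepsilon$ from $O(d^{1-\varepsilon^A})$ examples.*

*(b) If $\pi_0<\pi_\eta$, there is $\varepsilon_0(\eta,\pi_0)>0$ such that estimating either $e_+$ or $e_-$ to within $\varepsilon_0$ needs more than $d/20$ examples.*

*(c) If $\pi_0<\pi_\eta$, then $p^*$ can be estimated to within $\frac12(\pi_\eta-\pi_0)+\varepsilon$ from $O(d^{1-\varepsilon^A})$ examples. Any error below $\frac12(\pi_\eta-\pi_0)$ needs more than $d/20$.*

The threshold lies at moderate imbalance. We have $\pi_\eta\approx4.8\%$ for $\eta=0.2$, and $\pi_\eta\approx18.4\%$ for $\eta=0.4$.

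## 4. Covariance Estimation without a Proxy

### 4.1 Cost of the Covariance Terms

Since (1) contains $e_\pm$, one might expect $\mathsf C(f)$ to inherit the threshold. Our main result, proved in Appendix B.3, shows that it does not.

**Theorem 3 (Sublinear covariance estimation).** *For every $f$, and with no restriction on the class balance, both $\mathsf C(f)$ and the clean peer risk of $f$ can be estimated to within $\varepsilon$ from $O(d^{1-\varepsilon^A})$ examples.*

The reason is that $f$ carries information. If $g_f$ is nearly uncorrelated with $Y^*$, then $\kappa$ hardly matters in (1). Otherwise $f$ supplies a direction correlated with $w$. Conditioning along that direction leads to a region where the classes are balanced, and there Lemma 1 prevents masking.

The form of the exponent is necessary, as we prove in Appendix B.4.

**Theorem 4 (Lower bound).** *Let $f(x)=\operatorname{sign}(x_1)$, let $\ell$ be the 0-1 loss, and suppose it is known that $t=0$. For all sufficiently small $\varepsilon$ and all $d\ge d_0(\varepsilon,\eta)$, estimating $\mathsf C(f)$ to within $\varepsilon$ needs at least $d^{1-A'\varepsilon^2}$ examples.*

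Theorem 3 lets CAL choose among given models before the labels can be learned (Appendix C).

**Corollary 1 (Model selection).** *Let $\mathcal F$ be a finite family of classifiers. With $O(d^{1-\varepsilon^A}\log(2|\mathcal F|))$ examples, minimizing an estimated CAL risk returns, with probability at least $2/3$, a member whose clean peer risk is within $\varepsilon$ of the best in $\mathcal F$.*

For the 0-1 loss and $p^*=1/2$, the clean peer risk is $\mathbb P(f(X)\ne Y^*)-1/2$.

### 4.2 Representing the Bayes Boundary

We cannot estimate $w$. Instead we express it through population moments, and estimate only scalars.

Fix a nonempty list of known unit vectors, called *seeds*, of bounded length. A *tree* $\tau$ has a size $|\tau|$ and a vector $v_\tau$, defined recursively.

- A seed is a tree of size 1, whose vector is the seed.
- A label $j$ and trees $\tau_1,\dots,\tau_m$, with $m\ge0$, form a tree of size $1+\sum_l|\tau_l|$. Its vector is
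$$v_\tau=\mathbb E\Big[\mathbf 1\{\widetilde Y=j\}\prod_{l}\langle v_{\tau_l},X\rangle\,X\Big].$$

Let $\mathcal V(s,B)$ be the set of vectors $v_c=\sum_{|\tau|\le s}c_\tau v_\tau$ with $\|c\|_1\le B$. The number of coefficients does not depend on $d$. If $b_j\in\mathcal V(s_j,B)$ and a polynomial $p$ has degree at most $n_j$ in its $j$th variable, then expanding $p$ gives
$$\mathbb E\big[\widetilde Y\,p(\langle b_1,X\rangle,\langle b_2,X\rangle,\dots)\,X\big]\in\mathcal V\Big(1+\sum_jn_js_j,\ B'\Big).\tag{2}$$
Here $B'$ is controlled by $B$ and the degree and coefficients of $p$. The same holds with $\mathbf 1\{\widetilde Y=i\}$ in place of $\widetilde Y$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2 (Estimating trees).** *Suppose $\sup_{|u|=1}\mathbb E|\langle u,X\rangle|^r$ is bounded for each $r$. Consider*
$$\mathbb E\Big[g(X,\widetilde Y)\prod_l\langle v_{\tau_l},X\rangle\Big]\quad\text{and}\quad\langle v_\tau,v_{\tau'}\rangle,$$
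*where $|g|\le1$, $\ 1+\sum_l|\tau_l|\le k$ and $|\tau|+|\tau'|\le k$. Each can be estimated to any fixed accuracy and confidence from $O_k(d^{1-1/k})$ examples.*

**Lemma 3 (Amplification).** *Let $0<\delta\le1/2$ and $|t|\le1/\delta$. Suppose $\mathcal V(s,B)$ contains a unit vector $b_1$ with $|\langle b_1,w\rangle|\ge\delta$. Then $\mathcal V(s\delta^{-A},B')$ contains a unit vector within distance $\delta$ of $w$, where $B'$ depends only on $s,B,\delta,\eta$.*

### 4.3 Implementations

The subroutine $\mathrm{Fit}(s,B,\zeta)$ receives a list of boundedly many functions $g(X,\widetilde Y)$ with $|g|\le1$, including $g=\widetilde Y$. It proceeds as follows, with tolerances given in Appendix A.4.

1. Take a finite net of coefficient vectors $c$ and thresholds $a$. Keep the pairs for which the estimate of $|v_c|^2$ is close to 1.
2. For each pair and each $g$, estimate $\mathbb E[g\,p_a(\langle v_c,X\rangle)]$, where the polynomial $p_a$ approximates $\operatorname{sign}(\cdot-a)$.
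3. Return the estimates for the pair with the largest value at $g=\widetilde Y$.

The selected pair names a halfspace whose normal vector is never computed.

> **Algorithm 1: Answer or abstain**
>
> **Input:** seeds, functions $g$, accuracy $\delta\le 1/2$. Set $\zeta=\gamma\delta/10$.
>
> 1. Run $\mathrm{Fit}(s_1,B_1,\zeta)$, and estimate $|\mathbb E\widetilde Y|$ to within $\zeta$.
> 2. If the value returned for $g=\widetilde Y$ is less than this estimate plus $10\zeta$, abstain.
> 3. Otherwise return the output of $\mathrm{Fit}(s_2,B_2,\gamma\zeta^2)$.

**Lemma 4 (Guarantee of Algorithm 1).** *For suitable $s_i,B_i$, Algorithm 1 uses $O(d^{1-\delta^A})$ examples. With probability at least $0.9$, both of the following hold.*

*(i) If it answers, each answer is within $\delta$ of $\mathbb E[Y^*g]$.*

*(ii) It answers if $\pi^*\ge\delta$ and $|\langle w,v\rangle|\ge\delta$, where $v$ is either a seed or $\mathbb E[\widetilde YX]$.*

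Part (i) needs no assumption on the balance or the seeds. The noise can make the algorithm abstain, but it cannot lead it to a wrong answer.

### 4.4 Multiple Classes and Unknown Features

For boundaries through the origin, the feature distribution need not be known. The proof is in Appendix B.5.

**Theorem 5 (Multi-class IDN).** *Fix $K\geq 2$ and $\nu\ge1$. Let $X$ have an unknown even log-concave density with $\nu^{-1}I\preceq\operatorname{Cov}(X)\preceq\nu I$. Let $Y^*=\arg\max_{i\in[K]}\langle w_i,X\rangle$, where $|w_i|\le1$ and $|w_i-w_j|\ge1/\nu$ for $i\ne j$. Assume $\mathbb P(\widetilde Y\ne Y^*\mid X)\le\eta$.*

*Then $\mathsf C(f)$, the clean risk of $f$, and the joint law of $(Y^*,\widetilde Y)$ can be estimated to within $\varepsilon$ from $O(d^{1-c})$ examples, where $c=c(\varepsilon,\eta,K,\nu)>0$.*

## 5. Conclusions

For linear Bayes boundaries and Gaussian features, the covariance terms of CAL need polynomially fewer examples than the labels that define them. Under class imbalance, they also need fewer than the mean noise rates.

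These results concern sample size. The constants grow quickly with $1/\varepsilon$, and we do not claim that the estimator is practical. The exact power of $\varepsilon$ between Theorems 3 and 4 remains open.

# Appendix

Let $H_i$ be the orthonormal Hermite polynomials. Norms of functions are taken under the Gaussian measure, except in B.5. We use three standard facts (see [17] for background).

- **(G1)** If standard normals $U,U'$ are jointly Gaussian with correlation $\rho$, then $\mathbb E[H_i(U)H_j(U')]=\rho^i\mathbf 1\{i=j\}$.
- **(G2)** Halfspaces $h,h'$ with a common threshold and unit normals $v,v'$ disagree with probability at most $\angle(v,v')/\pi$. Hence $\mathbb E|h-h'|\le|v-v'|$. With (G1), this also shows that the degree-$m$ Hermite truncation of $\operatorname{sign}(\cdot-a)$ has $L^2$ error $O(m^{-1/4})$, uniformly in $a$.
- **(G3)** A polynomial $p$ of degree at most $k$ satisfies $\|p\|_2\le3^k\|p\|_1$.

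## A. Proof for Lemmas

### A.1 Proof for Lemma 1

By reflection, assume $a\ge0$. The value $\vartheta_a(u)$ is the smallest permitted one when $u>0$ and the largest when $u<0$. Hence $(\vartheta-\vartheta_a)u=|\vartheta-\vartheta_a||u|$. Also
$$\mathbb E[\vartheta_a(U)U]=\gamma\varphi(0)-\big(\varphi(0)-\varphi(a)\big)+\gamma\varphi(a)=\Gamma(a).$$
The last inequality follows from $\varphi(a)\ge\varphi(0)(1-a^2/2)$. ∎

### A.2 Proof for Lemma 2

Let $n=\lceil d^{1-1/k}\rceil$ and $L=d/n\ge1$. Here $C$ depends on $k$ and the moment bounds. Hölder's inequality and induction give $|v_\tau|\le C$. Minkowski's inequality shows that each moment of $|X|^2/d$ is bounded.

A seed estimates itself. For any other tree, estimate the children on disjoint data, substitute them in the definition of $v_\tau$, and average over $n$ fresh examples. This gives an unbiased estimate $\hat v_\tau$. We claim that
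$$\operatorname{Cov}(\hat v_\tau)\preceq CL^{|\tau|}d^{-1}I.\tag{3}$$

Assume (3) for $\tau_1,\dots,\tau_m$, and put $S=\sum_l|\tau_l|$. Let $G$ be either $g$ or $\mathbf 1\{\widetilde Y=j\}\langle u,X\rangle$ with $|u|=1$. Consider the average of $G\prod_l\langle\hat v_{\tau_l},X\rangle$ over $n$ fresh examples. Its expected conditional variance, given the $\hat v_{\tau_l}$, is at most
$$\frac1n\,\mathbb E\Big[G^2\prod_l\Big(\langle v_{\tau_l},X\rangle^2+CL^{|\tau_l|}\frac{|X|^2}d\Big)\Big]\le\frac{CL^S}{n}.$$

Its conditional mean is $F(\hat v_{\tau_1},\dots,\hat v_{\tau_m})$, for a multilinear form with $|F(u_1,\dots,u_m)|\le C\prod_l|u_l|$. Expand in the independent errors $\xi_l=\hat v_{\tau_l}-v_{\tau_l}$. Each nonconstant term is the inner product of one $\xi_l$ with an independent vector. The norm of that vector is at most $C$ times the product of the norms of the other errors in the term. By (3), $\mathbb E|\xi_{l'}|^2\le CL^{|\tau_{l'}|}$, so the term has second moment at most $CL^S/d$.

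The total variance is therefore at most $CL^S/n=CL^{S+1}/d$. This proves (3), and bounds the variance for the first quantity by $CL^k/d\le C$.

For the second quantity, use independent $\hat v_\tau,\hat v_{\tau'}$, with covariances $\Sigma,\Sigma'$. Their inner product has variance
$$v_\tau^\top\Sigma'v_\tau+v_{\tau'}^\top\Sigma v_{\tau'}+\operatorname{tr}(\Sigma\Sigma')\le CL^k/d\le C.$$
Each estimator uses at most $kn$ examples. Average a constant number of copies and apply Chebyshev's inequality. ∎

### A.3 Proof for Lemma 3

We first construct polynomial weights that concentrate a Gaussian at a chosen point.

**Lemma 5.** *For $\mu\in\mathbb R$ and $0<\sigma\le1$, there is a polynomial $p\ge0$ of degree $O(\mu^2+\sigma^{-2})$ with $\mathbb Ep(U)=1$ and $\mathbb E[p(U)(U-\mu)^2]\le\sigma^2$.*

*Proof.* Put $r=\sigma/4$ and $n=\lceil\mu^2+4r^{-2}\rceil$. Let $q_0$ be the square root of the density of $\mathcal N(\mu,r^2)$ with respect to $\mathcal N(0,1)$. Direct calculation gives
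$$\|q_0\|_2=1,\qquad\|(x-\mu)q_0\|_2=r,\qquad\|q_0'\|_2^2=\frac{\mu^2+(r-1/r)^2}{4}\le\frac n4 .$$
Define the operator $\Lambda H_i=(1-i/n)_+H_i$, and let $q=\Lambda q_0$. Since $\sum_ii\langle q_0,H_i\rangle^2=\|q_0'\|_2^2$, we have $\|q\|_2\ge\langle q,q_0\rangle\ge3/4$.

Recall that $xH_i=\sqrt{i+1}H_{i+1}+\sqrt iH_{i-1}$. Thus $x\Lambda-\Lambda x$ is a sum of two shifts with weights at most $n^{-1/2}$ in absolute value. Its norm is at most $2n^{-1/2}\le r$, so $\|(x-\mu)q\|_2\le2r$. Take $p=q^2/\|q\|_2^2$. ∎

By (G3), the coefficients of $p$ are bounded in terms of its degree.

**The induction.** Let $c_0=\gamma\varphi(0)$ and $\rho=\sqrt{1-c_0^2}$. We extend $b_1$ to orthogonal vectors $b_1,b_2,\dots$, each unit or zero, such that
$$\alpha_J:=\Big|w-\sum_{j\le J}w_jb_j\Big|\le\rho^{J-1},\qquad\text{where }w_j=\langle w,b_j\rangle .$$
This holds for $J=1$. Suppose it holds up to $J$. Then $|w_j|\le\rho^{j-2}$ for all $j\le J$. If $\alpha_J\le\rho^J$, set $b_{J+1}=0$.

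Otherwise let $u=(w-\sum_jw_jb_j)/\alpha_J$, $U=\langle u,X\rangle$ and $X_j=\langle b_j,X\rangle$, omitting the indices with $b_j=0$. Set $\mu_1=t/w_1$, and $\mu_j=0$ for $j>1$. Then $|\mu_1|\le\delta^{-2}$ and
$$Y^*=\operatorname{sign}(U-a),\qquad a=-\frac1{\alpha_J}\sum_jw_j(X_j-\mu_j).$$

Take $p_j$ from Lemma 5 with center $\mu_j$ and width $\sigma_j=\sqrt\gamma\,\rho^2(\rho/2)^{J+1-j}$. Let $P=\prod_jp_j(X_j)$, so that $P\geq 0$ and $\mathbb EP=1$. Minkowski's inequality under the weight $P$ gives
$$\mathbb E[Pa^2]^{1/2}\le\rho^{-J}\sum_j\rho^{j-2}\sigma_j\le\sqrt\gamma .$$
Now apply Lemma 1 conditionally on the $X_j$, to the conditional mean of $\widetilde Y$ given the $X_j$ and $U$. This gives
$$\mathbb E[\widetilde YPU]\ge\varphi(0)\big(2\gamma-\mathbb E[Pa^2]\big)\ge c_0 .$$

Let $G$ be the component of $\mathbb E[\widetilde YPX]$ orthogonal to $b_1,\dots,b_J$. For a unit vector $u'$ orthogonal to these, $\langle u',X\rangle$ is independent of $P$. Hence $|\langle G,u'\rangle|\le\mathbb EP\cdot\mathbb E|\langle u',X\rangle|\le1$, and so
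$$c_0\le\langle G,u\rangle\le|G|\le1.$$
With $b_{J+1}=G/|G|$, we obtain $\alpha_{J+1}\le\rho\alpha_J\le\rho^J$.

**Sizes and coefficients.** There is $R=R(\eta)\ge1$ such that $\deg p_1\le\delta^{-4}R^J$ and $\deg p_j\le R^{J+1-j}$ for $j>1$. We claim that, for $j>1$, the vector $b_j$ uses trees of size at most $s\delta^{-4}(4R)^{j-1}$. Indeed, by (2) and induction, the size needed for $b_{J+1}$ is at most
$$1+s\delta^{-4}\sum_{j=1}^JR^{J+1-j}(4R)^{j-1}\le s\delta^{-4}(4R)^J.$$
The coefficients remain bounded, because $|G|\ge c_0$ and $|\mathbb E[\widetilde YPX_j]|\le|\mu_j|+1$.

After $J=O(\log(1/\delta))$ steps, $\alpha_J\le\delta/2$. Normalizing $\sum_jw_jb_j$ gives the required vector. ∎

### A.4 Proof for Lemma 4

**Specification of Fit.** Choose finitely many thresholds $a$ so that the values $\Phi(a)$ are $\zeta/2$-dense in $[0,1]$. By (G2), there are polynomials $p_a$ of degree $O(\zeta^{-4})$ with $\|p_a-\operatorname{sign}(\cdot-a)\|_2\le\zeta/4$. By continuity, there is $\xi\in(0,\zeta/4]$ such that
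$$\mathbb E|p_a(\lambda U)-\operatorname{sign}(U-a)|\le\zeta/2\qquad\text{whenever }\lambda>0,\ |\lambda^2-1|\le3\xi .$$

Choose a net of $\{\|c\|_1\le B\}$ so that every vector of $\mathcal V(s,B)$ is within $\xi/4$ of some $v_c$. Tree vectors have bounded norm, so one net of bounded size works for all distributions.

Estimate each $|v_c|^2$ to within $\xi$, and keep $c$ if the estimate is within $2\xi$ of 1. Estimate each $\mathbb E[g\,p_a(\langle v_c,X\rangle)]$ to within $\zeta/2$. By Lemma 2, all estimates succeed together with probability $0.99$, using $O(d^{1-1/k})$ examples with $k=O(s\zeta^{-4})$. We work on this event, for both calls.

A kept pair defines the halfspace $\operatorname{sign}(\langle v_c/|v_c|,x\rangle-a)$, whose unit normal lies in $\mathcal V(s,2B)$. Some pair is kept, since a seed is a unit vector. If $\hat h$ is the selected halfspace, each output is within $\zeta$ of $\mathbb E[\hat hg]$.

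Call a run *complete* if $\mathcal V(s,B)$ contains a unit vector within $\zeta$ of $w$. In that case, by (G2), some kept halfspace $h$ has $\mathbb E|h-Y^*|\le3\zeta$. Therefore
$$\gamma\,\mathbb E|\hat h-Y^*|\le\mathbb E[\widetilde Y(Y^*-\hat h)]\le5\zeta,\tag{4}$$
and each output is within $6\zeta/\gamma$ of $\mathbb E[Y^*g]$.

**Part (ii).** Define $\operatorname{adv}(h)=\mathbb E[\widetilde Yh]-|\mathbb E\widetilde Y|$. Then
$$\operatorname{adv}(h)=2\min\Big\{\mathbb E[\widetilde Y\mathbf 1\{h=1\}],\ -\mathbb E[\widetilde Y\mathbf 1\{h=-1\}]\Big\}.\tag{5}$$
We have $\operatorname{adv}(h)\le\operatorname{adv}(Y^*)$, and (5) gives $2\gamma\pi^*\le\operatorname{adv}(Y^*)\le2\pi^*$.

Under the hypothesis of (ii), Chebyshev's inequality gives $|t|\le\delta^{-1/2}$. Since $\delta\le|v|\le1$, the unit vector $v/|v|$ lies in $\mathcal V(1,2/\delta)$ and has absolute inner product at least $\delta$ with $w$. Lemma 3, with parameter $\zeta$, provides $s_1\le\delta^{-A}$ and $B_1$ for which the first run is complete.

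By (4), $\operatorname{adv}(\hat h)\ge2\gamma\delta-5\zeta=15\zeta$. The estimate of this advantage errs by at most $2\zeta$, so the algorithm answers.

**Part (i).** Now assume only that the algorithm answers. The halfspace $\hat h$ of the first run then has $\operatorname{adv}(\hat h)\ge8\zeta$. Hence $\pi^*\ge4\zeta$ and $|t|\le\zeta^{-1/2}$.

By (5), the label has opposite mean signs on the two sides of $\hat h$. So one side $S$ satisfies $t\,\mathbb E[\widetilde Y\mathbf 1_S]\ge0$, and $\mathbb P(S)\ge4\zeta$. Since $\mathbb P(|Z-t|\le2\zeta)\le2\zeta$,
$$\big\langle w,\mathbb E[\widetilde Y\mathbf 1_SX]\big\rangle\ \ge\ \mathbb E[\theta\,\mathbf 1_S(Z-t)]\ \ge\ \gamma\,\mathbb E[\mathbf 1_S|Z-t|]\ \ge\ 4\gamma\zeta^2 .$$

Replace $\mathbf 1_S$ by its Hermite truncation $q$ along the normal of $\hat h$, with $L^2$ error at most $\gamma\zeta^2$. Degree $O(\zeta^{-8})$ suffices. By Cauchy–Schwarz, $\mathbb E[\widetilde YqX]$ has norm at most 1 and inner product at least $3\gamma\zeta^2$ with $w$. By (2), its normalization lies in $\mathcal V(O(s_1\zeta^{-8}),B')$ with $B'$ bounded.

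Lemma 3, with parameter $\gamma\zeta^2$, now provides $s_2\le\delta^{-A}$ and $B_2$ for which the second run is complete. Its error is at most $6\zeta^2\le\delta$. The parameters $s_i,B_i$ depend only on $\delta$ and $\eta$. After enlarging $A$, both runs have $k\le\delta^{-A}$. ∎

## B. Proof for Theorems

### B.1 Proof for Theorem 1

**Lemma 6.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$. Observe $n$ features independent of $u$, and $n$ binary labels with any given conditional law. If $u,u'$ are independent draws from the posterior, then*
$$\mathbb E|\langle u,u'\rangle|^k\le(4n/m)^{k/2}+2e^{-n}.$$

*Proof.* Fix the features. For a label vector $y$, the posterior multiplied by the probability of $y$ is dominated by the prior, because the likelihood is at most 1. Under the prior, $|\langle u,u'\rangle|>r$ has probability at most $2e^{-mr^2/2}$ for each fixed $u'$. Summing over $y$ gives
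$$\mathbb P(|\langle u,u'\rangle|>r)\le2^{n+1}e^{-mr^2/2}.$$
Take $r^2=4n/m$. ∎

Extra examples can only help, so assume $N\to\infty$. Let $X$ be the point whose label is sought, and let $D$ be all the other examples. Put $M=\mathbb E[Y^*\mid X,D]$. With $w,w'$ drawn independently from the posterior given $D$, (G1) and Lemma 6 give
$$\mathbb EM^2\le\mathbb E|\langle w,w'\rangle|=o(1).$$
Given $(X,D)$, the best success probability is $(1+|M|)/2$ without the noisy label of $X$. With that label, it is $\max\{1-\eta,(1+|M|)/2\}$. Taking expectations finishes the proof. ∎

### B.2 Proof for Theorem 2

**Upper bounds.** Run Algorithm 1 with one arbitrary seed, $g\in\{1,\widetilde Y\}$ and $\delta=c\varepsilon^2$. Here $c\le\min(\pi_0,\gamma/4)$ is a small constant. Also estimate $\mathbb E\widetilde Y$ to within $\delta$.

If the algorithm answers, we know the joint law of $(Y^*,\widetilde Y)$ to within $O(\delta)$. As $\pi^*\ge\pi_0$, this gives $p^*$ and $e_\pm$ to within $O(\delta)$.

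If it abstains, then $|\mathbb E[\theta Z]|<\delta$. Since $\mathbb E|Z-t|\ge\max(1/2,|t|)$,
$$-t\,\mathbb E\widetilde Y\ge\gamma\,\mathbb E|Z-t|-\delta\ge\frac\gamma2\max(1/2,|t|).$$
So the estimate of $\mathbb E\widetilde Y$ reveals the sign of $t$. Lemma 1 gives $\Gamma(t)<\delta$, and hence $|t|\ge t_\eta-O(\delta)$. Thus $\pi_0\le\pi^*\le\pi_\eta+O(\delta)$. Estimating $\pi^*$ by the midpoint of $[\pi_0,\max(\pi_0,\pi_\eta)]$ proves both upper bounds for $p^*$.

If moreover $\pi_0\ge\pi_\eta$, then $|t|\le t_\eta$ and $\Gamma(t)\ge0$. For $\vartheta(Z)=\mathbb E[\theta\mid Z]$, Lemma 1 gives $\mathbb E[|\vartheta-\vartheta_t||Z|]<\delta$. Splitting at $|Z|=\sqrt\delta$ yields $\mathbb E|\vartheta-\vartheta_t|=O(\sqrt\delta)$. So $e_\pm$ are within $O(\sqrt\delta)$ of the known rates of $\vartheta_a$ with $a=\operatorname{sign}(t)\,t_\eta$. We report those rates.

**Two masked distributions.** Let $\pi_0<\pi_\eta$, and define $t_0>t_\eta$ by $\Phi(-t_0)=\pi_0$. The first distribution has threshold $t_\eta$ and $\theta=\vartheta_{t_\eta}(Z)=W_1(Z)-\gamma$, where
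$$W_1=2\gamma\mathbf 1_{(t_\eta,\infty)}-(1-\gamma)\mathbf 1_{(0,t_\eta)} .$$
Here $\mathbb E[W_1Z]=\Gamma(t_\eta)=0$. Put $\beta=-\mathbb EW_1$. Then
$$t_\eta\beta=\mathbb E[W_1(Z)\,(Z-t_\eta)]>2\gamma\,\mathbb E(Z-t_\eta)_+,\qquad\beta\le(1-\gamma)(\tfrac12-\pi_\eta).\tag{6}$$

The second distribution has threshold $t_0$ and $\theta=W_2(Z)-\gamma$, where
$$W_2=2\gamma\mathbf 1_{(t_0,\infty)}-\lambda(1-\gamma)\mathbf 1_{(0,t_\eta)}-\mu\mathbf 1_{(-t_\eta,t_\eta)},$$
$$\lambda=\frac{\varphi(t_0)}{\varphi(t_\eta)},\qquad\mu=\frac{(1-\lambda)\beta-2\gamma(\lambda\pi_\eta-\pi_0)}{1-2\pi_\eta}.$$
These choices give $\mathbb E[W_2Z]=0$ and $\mathbb EW_2=\mathbb EW_1$.

To check admissibility, let $r=t_0-t_\eta$. Then $1-\lambda\ge\lambda rt_\eta$ and
$$0\le\lambda\pi_\eta-\pi_0=\lambda\int_0^\infty\varphi(t_\eta+x)(1-e^{-rx})\,dx\le\lambda r\,\mathbb E(Z-t_\eta)_+ .$$
With (6), this gives $0<\mu\le(1-\lambda)(1-\gamma)/2$. So $\theta$ is admissible, with slack on $(-t_\eta,0)$.

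The two priors differ by $\pi_\eta-\pi_0$. Both distributions satisfy $\gamma-\mathbb E\widetilde Y=(1-p^*)(1+\gamma-2e_-)>0$, so their rates $e_-$ differ too. Finally, add a small positive constant to $W_2$ on $(t_0,\infty)$, and restore both moments with a small affine function on $(-t_\eta,0)$. This keeps admissibility and the earlier differences, and makes the rates $e_+$ differ.

**Indistinguishability.** In either distribution, draw $w$ uniformly. Compare the sample with one whose labels are independent of $X$ and have the common mean $\bar\theta$. For independent uniform $w,w'$,
$$1+\chi^2=\mathbb E\left(1+\frac{\operatorname{Cov}\big(\theta(\langle w,X\rangle),\theta(\langle w',X\rangle)\big)}{1-\bar\theta^2}\right)^N\le\mathbb Ee^{N\langle w,w'\rangle^2}\le\Big(1-\frac{2N}d\Big)^{-1/2}.$$
The first inequality uses (G1), $\mathbb E[\theta Z]=0$ and $\operatorname{Var}\theta\le1-\bar\theta^2$. The second uses $\mathbb E\langle w,w'\rangle^{2j}\le(2j-1)!!/d^j$.

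For $N\le d/20$, each mixture is within total variation $\frac12\sqrt{\chi^2}<0.12$ of the comparison law. The two mixtures are thus less than $1/3$ apart, and no test is correct with probability $2/3$ under both. This proves the lower bounds in (b) and (c). ∎

### B.3 Proof for Theorem 3

**Seeds.** Let $\mathcal W$ be the set of unit vectors $u$ such that, for some $a$,
$$\big|\operatorname{Cov}\big(\operatorname{sign}(\langle u,X\rangle-a),\,g_f\big)\big|\ge\varepsilon/2 .$$
This set is determined without data. Suppose $u_1,\dots,u_r\in\mathcal W$ satisfy $|\langle u_i,u_j\rangle|<\varepsilon^2/2$ for $i\ne j$. Let $\bar h_i$ be their halfspaces, centered and signed to correlate positively with $g_f$. By (G1) and $|g_f|\le1/2$,
$$\frac{r\varepsilon}2\le\mathbb E\Big[g_f\sum_i\bar h_i\Big]\le\frac12\Big(r+\frac{r^2\varepsilon^2}2\Big)^{1/2}.$$
Hence $r\le2/\varepsilon^2$. Take a maximal such family as the seeds, or one arbitrary seed if $\mathcal W$ is empty. Every $u\in\mathcal W$ then has absolute inner product at least $\varepsilon^2/2$ with some seed.

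**Estimation.** Run Algorithm 1 with $g\in\{1,\widetilde Y,g_f\}$ and $\delta=c\varepsilon^2$, for a small constant $c$. Estimate $\mathbb E\widetilde Y$ and $\operatorname{Cov}(\widetilde Y,g_f)$ to within $\delta$ by sample averages. We will use
$$|\operatorname{Cov}(Y^*,g_f)|\le\tfrac12\mathbb E|Y^*-\mathbb EY^*|=\tfrac12\operatorname{Var}Y^*\le2\pi^*.\tag{7}$$

If $|\operatorname{Cov}(Y^*,g_f)|\ge\varepsilon/2$, then $w\in\mathcal W$ and $\pi^*\ge\varepsilon/4$, so the algorithm answers. When it abstains, we may therefore report 0 for the clean peer risk and the estimate of $\operatorname{Cov}(\widetilde Y,g_f)$ for $\mathsf C(f)$. By (1), both errors are at most $\varepsilon$.

When it answers, we know $\operatorname{Var}Y^*$, $\operatorname{Cov}(\widetilde Y,Y^*)$ and $\operatorname{Cov}(Y^*,g_f)$ to within $O(\delta)$. Form the ratio $\hat\kappa$ as in (1) and clip it to $[0,1]$. Then
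$$|\hat\kappa-\kappa|\operatorname{Var}Y^*=O(\delta).$$
This is immediate if $\operatorname{Var}Y^*$ is at most twice its error bound, and otherwise follows by perturbing the ratio. By (7), substitution in (1) has error $O(\delta)\le\varepsilon$. Lemma 4 gives the sample size. ∎

### B.4 Proof for Theorem 4

**A perturbation without low-degree terms.** Let $k$ be large and $\omega=4\sqrt k$. The squared modulus of the $j$th Hermite coefficient of $e^{i\omega U}$ is $e^{-\omega^2}\omega^{2j}/j!$. Since $\mathbf 1\{j<k\}\le2^{k-j}$, the sum of these over $j<k$ is at most $2^ke^{-\omega^2/2}$. By (G3), every real polynomial $p$ of degree below $k$ satisfies
$$|\mathbb E[p(U)e^{i\omega U}]|\le3^k2^{k/2}e^{-4k}\|p\|_1\le e^{-2k}\|p\|_1 .$$
By Hahn–Banach, there are functions $r_1,r_2$, bounded by $e^{-2k}$, such that $\sin\omega U-r_1(U)$ and $\cos\omega U-r_2(U)$ are orthogonal to all these polynomials.

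Let $u$ be uniform on the unit sphere of $\mathbb R^{d-1}$. Put $w=(1,u)/\sqrt2$, $U=\langle(0,u),X\rangle$ and
$$\Delta_u(X)=\cos(\omega X_1)\big(\sin\omega U-r_1(U)\big)+\sin(\omega X_1)\big(\cos\omega U-r_2(U)\big).$$
Then $|\Delta_u-\sin\omega(X_1+U)|\le2e^{-2k}$, so $|\Delta_u|\le2$. Integration by parts and the Riemann–Lebesgue lemma give
$$\mathbb E[\Delta_uY^*]=\frac{1+o(1)}{\sqrt\pi\,\omega}\qquad(k\to\infty).$$

**Separation.** Both $\theta_\pm=(1-\eta)Y^*\pm\frac\eta2\Delta_u$ are admissible. We have $g_f=-f/2$, $\mathbb E[fY^*]=1/2$ and $\mathbb E[f\Delta_u]=0$. So (1) gives
$$\mathsf C(f)=\pm\frac\eta8\,\mathbb E[\Delta_uY^*].$$
For a small $c=c(\eta)$ and $k=\lfloor c/\varepsilon^2\rfloor$, these two values differ by more than $2\varepsilon$.

**Indistinguishability.** Let $N=\lfloor d^{1-4/k}\rfloor$. Switch the examples from $\theta_-$ to $\theta_+$ one at a time. At each switch, the other $N-1$ examples $D$ have the same joint law with $u$ before and after. The total variation of the switch is therefore
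$$\frac\eta2\,\mathbb E\big|\mathbb E[\Delta_u(X)\mid X,D]\big|\le\frac\eta2\big(\mathbb E[\Delta_u(X)\Delta_{u'}(X)]\big)^{1/2}\le\eta\big(\mathbb E|\langle u,u'\rangle|^k\big)^{1/2}.$$
Here $u,u'$ are independent posterior draws given $D$. The last step applies (G1) conditionally on $X_1$.

By Lemma 6, the right side is $O_k(1/d)$. The $N$ switches total $o(1)$, so $N$ examples do not suffice for large $d$. Finally, $4/k\le A'\varepsilon^2$. ∎

### B.5 Proof for Theorem 5

We use two known facts.

- By [18], projections of $X$ onto subspaces of dimension at most $K+1$ have exponential tails. Their densities are bounded above, and are bounded below on a ball about the origin. All the constants depend only on $K$ and $\nu$.
- For bounded continuous $\psi:\mathbb R^m\to\mathbb R$ and $a,\xi>0$, some polynomial $p$ satisfies $|\psi-p|\le\xi e^{a\|x\|_1}$ everywhere. This is Bernstein's weighted approximation [19], extended by tensor products.

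Thus Lemma 2 applies. Moreover, one polynomial approximates a given $\psi$ in $L^2$ under all the projections that occur below.

**Representing the weights.** Replace $w_i$ by $(w_i-w_K)/2$. Then $Y^*$ is unchanged, $w_K=0$ and $|w_i|\le1$. Fix $\delta>0$. Starting from the empty list, we grow an orthonormal list of combinations of tree vectors. Let $u_i$ be the component of $w_i$ orthogonal to the list, and suppose some $|u_i|>\delta$.

Let $S$ be the span of the vectors $w_j-u_j$, of dimension $m\le K$. Put
$$\psi(x)=(1-|x_S|/\sigma)_+,\qquad M(x)=\max_j\langle u_j,x\rangle\ge0,$$
where $x_S$ is the projection of $x$ onto $S$. On the support of $\psi$, we have $\langle u_{Y^*},x\rangle\ge M(x)-2\sigma$. Every label $j$ has $\langle u_j,x\rangle\ge-M(-x)$. So on that support,
$$\mathbb E[\langle u_{\widetilde Y},X\rangle\mid X=x]\ge(1-\eta)M(x)-\eta M(-x)-2\sigma .$$

Both $\psi$ and the density of $X$ are even, and $M(x)\ge\langle u_i,x\rangle_+$. For small $\sigma$, the density bounds on $S\oplus\operatorname{span}(u_i)$ and on $S$ give
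$$\mathbb E[\psi\,\langle u_{\widetilde Y},X\rangle]\ge\gamma\,\mathbb E[\psi M]-2\sigma\,\mathbb E\psi\ge(c\gamma\delta-C\sigma)\sigma^m .$$
Take $\sigma$ to be a small multiple of $\gamma\delta$. The right side is then at least some $c_1>0$ that does not depend on the length of the list.

Replace $\psi$ by a sufficiently accurate polynomial $p$ in orthonormal coordinates of $S$, and put $G_j=\mathbb E[\mathbf 1\{\widetilde Y=j\}\,pX]$. Then $|G_j|\le2\sqrt\nu$ and $\sum_j\langle G_j,u_j\rangle\ge c_1/2$. Choose $j$ with $\langle G_j,u_j\rangle\ge c_1/(2K)$, and append $G_j$ by Gram–Schmidt.

The normalizing factor is at least $c_1/(2K)$, and $\sum_i|u_i|^2$ falls by at least $c_1^2/(16K^2\nu)$. The process therefore ends after boundedly many steps. The basis vectors of $S$ are unit combinations of the list, so (2) applies at each step. We conclude that every $w_i$ is within $\delta$ of $\mathcal V(s,B)$, with $s$ and $B$ bounded.

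**Selection.** For a tuple $(v_1,\dots,v_K)$, let $h(x)=\operatorname{softmax}(\lambda\langle v_1,x\rangle,\dots,\lambda\langle v_K,x\rangle)$. If $|v_i-w_i|\le2\delta$ for all $i$, then
$$\mathbb E[1-h_{Y^*}]\le\sum_{i\ne j}\mathbb Ee^{-\lambda|\langle w_i-w_j,X\rangle|}+O(\lambda\delta)=O(1/\lambda+\lambda\delta).$$
Given $\zeta>0$, choose $\lambda$, and then $\delta\le1/8$, to make this at most $\zeta$.

Take the tuples from a coefficient net that approximates $\mathcal V(s,B)$ to within $\delta$. Estimate the squared norms to within 1, and keep a tuple if all its estimates are at most 3. A tuple near $(w_i)$ is kept, and all kept vectors have norm at most 2. Polynomial approximation and Lemma 2 then estimate $\mathbb E[h_ig]$ to within $\zeta$, for every kept tuple and any fixed number of functions $|g|\le1$. This uses $O(d^{1-c})$ examples.

Select the tuple with the largest estimate of $\mathbb E[h_{\widetilde Y}]$. Since $T_{Y^*,Y^*}-T_{Y^*,j}\in[\gamma,1]$ for $j\ne Y^*$,
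$$\gamma\,\mathbb E[1-h_{Y^*}]\le\mathbb P(\widetilde Y=Y^*)-\mathbb E[h_{\widetilde Y}]\le\mathbb E[1-h_{Y^*}].$$
The selected tuple thus has $\mathbb E[1-h_{Y^*}]=O(\zeta)$. Its estimates give each $\mathbb E[\mathbf 1\{Y^*=i\}g]$ to within $O(\zeta)$. This covers the clean risk and the joint law.

Finally, with $\ell_j=\ell(f(X),j)$,
$$\mathsf C(f)=\sum_{i,j}\Big(\mathbb E[\mathbf 1\{Y^*=i,\widetilde Y=j\}\ell_j]-\mathbb P(\widetilde Y=j\mid Y^*=i)\,\mathbb E[\mathbf 1\{Y^*=i\}\ell_j]\Big).$$
The last expectation is at most $\mathbb P(Y^*=i)$. So clipping the estimated conditional probabilities, as in B.3, gives error $O(\zeta)$. Take $\zeta$ to be a small multiple of $\varepsilon$. ∎

## C. Proof for Corollary 1

Apply Theorem 3 with accuracy $\gamma\varepsilon/4$ on $O(\log(2|\mathcal F|))$ independent batches, using the same batches for every $f$, and take medians. Estimate the noisy peer risks to the same accuracy.

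By (1) and a union bound, with probability at least $2/3$ every estimated CAL risk is within $\gamma\varepsilon/2$ of $\kappa\operatorname{Cov}(Y^*,g_f)$. Since $\kappa\ge\gamma$ does not depend on $f$, the minimizer has clean peer risk within $\varepsilon$ of the best. ∎
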